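# Root-n Estimation of Index Coefficients with a Small Fixed Bandwidth: the Local Maximum Rank Correlation Estimator

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study a rank estimator of the coefficients of a single-index model whose link is unknown and need not be monotone. It maximizes a kernel version of Chatterjee's correlation, in which two responses are compared when the ranks of their indices differ by less than a fraction $h$ of the sample. The estimator is root-$n$ consistent and asymptotically normal around the true value for every sufficiently small *fixed* $h$, and for every sequence $h\to0$, however slow, with $nh^3\to\infty$. Neither undersmoothing nor a consistent estimate of the link is needed. We assume that the index is identified, that the conditional distribution function of the response is absolutely continuous in the index, that one covariate has a positive conditional density while the others are bounded or trimmed, and an envelope condition on the link and the index density. We require no moment of the response, and no derivative or symmetry of the design density. Among bandwidths with $h\to0$ and $n^2h^5\to\infty$, the root-$n$ rate holds if and only if $nh^3$ stays away from zero.

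**Key words:** single-index model; rank correlation; non-monotone link; fixed bandwidth.

**AMS Classification:** 62G05, 62G08, 62G20.

## 1 Introduction

Suppose that a real response $Y$ is observed together with covariates $X\in\mathbf R^p$, $p\ge2$. A standard way to relate them flexibly, without paying for the dimension, is the single-index model
$$Y=g(\beta_0^\top X)+\varepsilon,\tag{1.1}$$
where $g$ and $\beta_0$ are unknown. We work under the wider requirement that the law of $Y$ given $X$ depends on $U=\beta_0^\top X$ only. This contains (1.1) with independent errors, and also binary, censored and heteroscedastic variants. The scale of the index can be absorbed in the link, so we write $X=(X^{(1)},Z)$, $\beta_\theta=(1,\theta)$ and $\beta_0=(1,\theta_0)$. The aim is to estimate $\theta_0$.

Estimators of $\theta_0$ are usually divided into two groups. Direct methods include average derivatives (Powell et al. (1989), Hristache et al. (2001)), which use smoothing in $\mathbf R^p$, and slicing (Duan and Li (1991)), which needs a symmetric design. M-estimators optimize a criterion containing a nonparametric fit, and their theory requires the smoothing to vanish at a prescribed speed. Ichimura (1993) assumes $nh^8\to0$, and Härdle et al. (1993) take $h$ of order $n^{-1/5}$. Kuchibhotla and Patra (2020) need a spline parameter of order $o_P(n^{-1/4})$ and two derivatives of the link. The estimator of Li and Patilea (2017), which covers models for the conditional law, also needs a vanishing bandwidth.

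The results we know of that avoid such conditions restrict either the link or the design. Monotone links are treated by Han (1987), Sherman (1993), Cavanagh and Sherman (1998) and Balabdaoui et al. (2019), and convex links by Kuchibhotla et al. (2023). Sheng and Yin (2013) assume that the index is independent of the complementary projection of $X$. Xu et al. (2026) obtain root-$n$ normality at fixed bandwidths for Gaussian covariates, a bounded link with six derivatives and Gaussian mixture errors.

Geenens and Simar (2005) aimed at a rank estimator for non-monotone links and general designs with no undersmoothing condition. We construct an estimator with this property, and show that its bandwidth does not even have to tend to zero. To our knowledge, this is the first root-$n$ normal estimator of $\theta_0$ with a fixed amount of smoothing that needs neither a shape constraint on the link nor a symmetry or independence condition on the design.

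Section 2 defines the estimator, and Section 3 states and proves the main theorem. Section 4 verifies its assumptions from elementary conditions. Section 5 describes the covariance matrix, and Section 6 concludes. Four lemmas are proved in the Appendix.

## 2 The Local Maximum Rank Correlation Estimator

Put $U(\theta)=\beta_\theta^\top X$. For an increasing link, Han (1987) maximizes Kendall's correlation between the $Y_i$ and the $U_i(\theta)$. For a general link, Geenens and Simar (2005) replace $U_i(\theta)$ by a fitted value $\widehat g(U_i(\theta))$. Their Theorem 3.1 asserts root-$n$ normality for any consistent $\widehat g$.

We cannot build on that theorem, for two reasons. First, its proof needs the effect of replacing $g$ by $\widehat g$ in the criterion to be $o_P(1/n)$. This is deduced from the fact that each pairwise comparison changes with probability tending to zero, which gives only $o_P(1)$.

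Second, its assumption (5i) asks that a function $\tau((x,y),\theta)$ be twice differentiable in $\theta$ for all $(x,y)$, and a turning point of $g$ can prevent this. In the first simulation design of that paper, $g(u)=u^2$, $X^{(1)}$ and $\varepsilon$ are centred normal, and $Z$ is Bernoulli. There
$$\tau((x,y),\theta)=P(Y>y)+E\big[\operatorname{sign}(y-Y)\,1\{|U(\theta)|<|\beta_\theta^\top x|\}\big].$$
Take $x=(-\theta_0,1)$ and $y>0$, and let $f$ be the density of $U$. The last term is then equivalent to $2f(0)\{2P(\varepsilon<y)-1\}|\theta-\theta_0|$, so it is not differentiable at $\theta_0$.

We therefore use another rank correlation. At the true index, observations with neighbouring index ranks should have similar responses, whatever the shape of the link. Let $R_i(\theta)$ be the rank of $U_i(\theta)$, with ties broken by observation number, and let $S_i=\#\{l:Y_l\le Y_i\}$. For a kernel $K$ and a bandwidth $h$, set
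$$\kappa(m)=\frac{K(m/(nh))}{\sum_{k\in\mathbf Z}K(k/(nh))},\qquad w_{ij}(\theta)=\kappa\big(R_i(\theta)-R_j(\theta)\big),$$
$$\xi_n(\theta)=1-\frac3{n^2}\sum_{i,j}w_{ij}(\theta)\,|S_i-S_j|.\tag{2.1}$$
The *Local Maximum Rank Correlation estimator* $\widehat\theta_n$ is any measurable maximizer of $\xi_n$ over the parameter set $\Theta$.

The coefficient (2.1) is a variant of known statistics. Comparing adjacent ranks only gives the coefficient of Chatterjee (2021), which estimates the dependence measure of Dette et al. (2013). Lin and Han (2023) use many neighbours, and Azadkia and Dette (2026) study kernel estimation of the same measure. Smoothing over ranks goes back to Yang (1981), and was applied to an estimated index by Stute and Zhu (2005) and Song (2014). Our contribution is the theory of the maximizer. It rests on the fact that changing $\theta$ only permutes the ranks, which cancels the first-order effect of the smoothing bias through the identity (3.8) below.

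## 3 Asymptotic theory

Let $F$ and $f$ be the distribution function and density of $U$, let $f_\theta$ be the density of $U(\theta)$, and let $\mu$ be the law of $Y$. Write $\gamma_y(u)=P(Y\ge y\mid U=u)$. We make the following assumptions.

(1) *The $(X_i,Y_i)$ are i.i.d., and $Y$ is independent of $X$ given $U$.*

(2) *$Z$ is bounded and is not concentrated on an affine hyperplane. Given $Z$, the covariate $X^{(1)}$ has an everywhere positive Lebesgue density.*

(3) *Each $\gamma_y$ is locally absolutely continuous. There is a function $L:\mathbf R\to[1,\infty]$ such that $\int_{u-s}^{u+s}|\gamma_y'(v)|\,dv\le sL(u)$ for all $u$, $y$ and $0<s\le1$.*

(4) *There are $a\in(0,1]$ and bounded positive functions $\underline f,\bar f$ such that $\underline f(u)\le f_\theta(v)\le\bar f(u)$ whenever $|v-u|\le a$ and $|\theta-\theta_0|\le a$. The envelope $M=L\bar f/\underline f$ satisfies $E[M(U)^2]<\infty$.*

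(5) *$\theta_0$ is interior to the compact set $\Theta$, and it is the only $\theta\in\Theta$ for which $Y$ is independent of $X$ given $U(\theta)$.*

(6) *$K$ is an even, continuously differentiable probability density on $\mathbf R$ that vanishes outside $[-1,1]$.*

Assumption (2) allows discrete covariates, and unbounded $Z$ is handled by trimming in Section 4. Assumption (3) allows kinks, flat parts and infinitely many turning points. Assumption (4) limits the local oscillation of the index density, which may be discontinuous. Assumption (5) is identification.

To state the result, put $\phi_y=\gamma_y-\frac12$, $e_y=1(Y\ge y)-\gamma_y(U)$ and $\tilde Z=Z-E[Z|U]$. Let $q_0(u,y)=\gamma_y'(u)$, taken to be zero where the derivative does not exist. For $b>0$, let
$$q_b(u,y)=\frac{f(u)}{b^2}\,E\Big[K'\Big(\frac{F(u)-F(U)}b\Big)\phi_y(U)\Big].$$
For $b\ge0$, define
$$H_b=\int E\big[q_0(U,y)q_b(U,y)\tilde Z\tilde Z^\top\big]\mu(dy),$$
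$$\psi_b(X,Y)=\tilde Z\int e_y\,q_b(U,y)\,\mu(dy),\qquad\Omega_b=E[\psi_b\psi_b^\top].$$
Finally, with $c_u(y,y')=\gamma_{\max(y,y')}(u)-\gamma_y(u)\gamma_{y'}(u)$ and $\Gamma(u,v)=\iint c_uc_v\,d\mu\,d\mu$, let
$$\Xi=\Big(\int K'^2\Big)\,E\big[f(U)^2\,\Gamma(U,U)\,\tilde Z\tilde Z^\top\big].$$

**Theorem 3.1.** *Under assumptions (1)–(6), there is $h_*>0$, depending on the law of $(X,Y)$, on $\Theta$ and on $K$, with the following property. Let $h=h_n$ be a deterministic sequence with $h\to b\in[0,h_*]$ and $n^2h^5\to\infty$. Then $H_b$ and $\Xi$ are positive definite, $\widehat\theta_n$ is consistent, and:*

*(i) if $nh^3\to\infty$, in particular if $h$ is fixed, then*
$$\sqrt n(\widehat\theta_n-\theta_0)=\frac1{\sqrt n}\sum_{i=1}^nH_b^{-1}\psi_b(X_i,Y_i)+o_P(1)\ \xrightarrow{\mathcal L}\ N\big(0,H_b^{-1}\Omega_bH_b^{-1}\big);$$

*(ii) if $nh^3\to c\in[0,\infty)$, then*
$$nh^{3/2}(\widehat\theta_n-\theta_0)\ \xrightarrow{\mathcal L}\ N\big(0,H_0^{-1}(c\,\Omega_0+\Xi)H_0^{-1}\big).$$

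Part (i) is the main statement. Part (ii) shows that its condition $nh^3\to\infty$ is sharp. Passing to subsequences, we also see that, in the range of the theorem, $\widehat\theta_n$ is root-$n$ consistent exactly when $\liminf nh^3>0$. The matrix $\Xi$ is analogous to the small bandwidth term found by Cattaneo et al. (2014) for average derivatives.

*Proof.* After fixing notation, we proceed in five steps.

Write $\Delta=\theta-\theta_0$ and $\Theta_\rho=\{\theta:|\Delta|\le\rho\}$, and let $B\ge1$ bound $|Z|$. Fix $\rho_0\le a/(8B)$ with $\Theta_{\rho_0}\subset\Theta$. Here and in the Appendix, $n$ is large and
$$n^{-2/5}\le h\le1,\qquad n^{-1/2}\le\rho\le\rho_0.$$
Constants $C$ do not depend on $n,h,\rho,\theta$ or $y$. Set
$$\lambda_n=\frac{\log n}n,\qquad\delta_n=\frac{\lambda_n}h,\qquad r_n=n^{-1/2}+n^{-1}h^{-3/2},$$
and note that $\delta_n\log n=o(n^{-1/2})$.

A function of one observation is identified with the vector of its $n$ sample values, and we write, for example, $M_i=M(U_i)$. We use $\langle x,x'\rangle=n^{-1}\sum_ix_ix_i'$, its norm $\|\cdot\|_n$, and the Frobenius norm $\|\cdot\|_F$. By (6),
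$$0\le\kappa\le\frac C{nh},\qquad|\kappa(m)-\kappa(m')|\le\frac{C|m-m'|}{(nh)^2},\qquad\kappa(m)=0\ \text{ for }|m|\ge nh.\tag{3.1}$$
The operator norm of a matrix is at most its largest absolute row or column sum (Schur's bound). Hence $W(\theta)=(w_{ij}(\theta))$ is a symmetric contraction. Put $R_i=R_i(\theta_0)$, $W=W(\theta_0)$ and $A(\theta)=W(\theta)-W$. The matrix $A(\theta)$ has zero diagonal.

Let $P_n$ be the empirical measure. For a Vapnik–Chervonenkis (VC) class of sets, the relative deviation inequalities (Boucheron et al. (2005), Theorem 5.1) give, with probability tending to one,
$$|P_n(\mathcal E)-P(\mathcal E)|\le C\big(\sqrt{P(\mathcal E)\lambda_n}+\lambda_n\big)\quad\text{for all }\mathcal E\text{ in the class}.\tag{3.2}$$
Let $\mathcal A_n$ be the event that (3.2) holds for Boolean combinations of two half-spaces of $\mathbf R^p$, that the $U_i$ are distinct, and that $\|M\|_n^2\le2E[M(U)^2]$. It depends on the covariates only, and $P(\mathcal A_n)\to1$.

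Let $\mu_n$ be the empirical law of the responses, and $I_y=1(Y\ge y)-\frac12=\phi_y(U)+e_y$. We have $|S_i-S_j|/n=\frac12-2\int I_{y,i}I_{y,j}\,\mu_n(dy)$, and $\sum_{i,j}w_{ij}(\theta)$ does not depend on $\theta$. So $\widehat\theta_n$ maximizes
$$T_n(\theta)=\int\langle I_y,W(\theta)I_y\rangle\,\mu_n(dy).$$
We split $T_n(\theta)-T_n(\theta_0)=\Sigma_n(\theta)+N_n(\theta)$ into a signal and a noise term:
$$\Sigma_n(\theta)=\int\langle\phi_y,A(\theta)\phi_y\rangle\,d\mu_n,\qquad N_n(\theta)=\int\big\{2\langle e_y,A(\theta)\phi_y\rangle+\langle e_y,A(\theta)e_y\rangle\big\}\,d\mu_n.$$
Let $e^l$ be the vector $e_{Y_l}$ with its $l$th coordinate set to zero. Given $\mathcal F_l=\sigma(X_1,\dots,X_n,Y_l)$, its coordinates are independent, centred and bounded by one.

Double averages over $(i,l)$ are V-statistics. Those below have kernels bounded by $CM_i^2$, so the law of large numbers applies to them.

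**Step 1: consistency**

Let $T(\theta)=\int\|E[I_y|U(\theta)]\|_2^2\,\mu(dy)$. Since $E[I_y|U(\theta)]=E[\phi_y(U)|U(\theta)]$, Lemma A.1(i) shows that $T$ is continuous, and
$$T(\theta_0)-T(\theta)=\int\big\|E[I_y|X]-E[I_y|U(\theta)]\big\|_2^2\,\mu(dy).$$
Suppose this vanishes. Then the two conditional expectations agree for $\mu$-almost every $y$. If $P(Y\ge y)>0$, the set $\{y'\ge y:P(y\le Y<y')\le\eta\}$ has positive $\mu$-measure for every $\eta>0$. By approximation in $L^2$, they therefore agree for every $y$, and (5) gives $\theta=\theta_0$. Thus $\theta_0$ is the unique maximizer of $T$.

The integrand of $T(\theta)$ equals $\|P(Y\ge y|U(\theta))\|_2^2-P(Y\ge y)+\frac14$, so its total variation in $y$ is at most 2. Lemma A.1(ii) and the Glivenko–Cantelli theorem give
$$T_n(\theta)\le T(\theta)+o_P(1)\quad\text{uniformly on }\Theta.$$

At $\theta_0$, write $WI_y=\phi_y+(W\phi_y-\phi_y)+We_y$. We have $\int\langle I_y,\phi_y\rangle d\mu_n\to T(\theta_0)$. Conditioning on $\mathcal F_l$ gives $E\|We_{Y_l}\|_n^2\le C/(nh)$. With Lemma A.2(iii), we obtain for $h\le h_1$
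$$T_n(\theta_0)\ge T(\theta_0)-E\min\{1,Ch_1L(U)/\underline f(U)\}-o_P(1).$$
The expectation tends to zero with $h_1$. Hence, for every $\nu>0$, there is $h_1(\nu)>0$ such that
$$P(|\widehat\theta_n-\theta_0|>\nu)\to0\quad\text{if }h\le h_1(\nu)\text{ for large }n.\tag{3.3}$$

We also record that $H_0$ and $\Xi$ are positive definite. By (2), the law of $Z$ given $U$ is almost surely equivalent to its marginal law, so $\operatorname{Var}(Z|U)$ is almost surely positive definite. If $H_0$ were singular, $q_0$ would vanish almost everywhere. If $\Xi$ were singular, the covariance operator on $L^2(\mu)$ with kernel $c_u$ would vanish for almost every $u$, and so would its trace $\int\gamma_y(u)(1-\gamma_y(u))\mu(dy)$. In both cases the continuous function $\gamma_y$ would be constant for $\mu$-almost every $y$. Then $T$ would be constant, a contradiction.

**Step 2: the signal has no linear part**

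Fix $b\in[0,1]$. Constants in statements that involve $q_b$ may depend on $b$. Call $(n,h,\rho)$ *$\nu$-admissible* if $n\ge1/\nu$, $|h-b|\le\nu$ and $\rho\le\nu$.

We claim that for every $\eta>0$ there is $\nu>0$ such that, with probability tending to one, for all $\nu$-admissible $h$ and $\rho$,
$$\int\sup_{\Theta_\rho}\big\|A(\theta)\phi_y-q_b(U,y)\Delta^\top\tilde Z\big\|_n^2\,d\mu_n\le\eta\rho^2,\tag{3.4}$$
$$\sup_{\Theta_\rho}\big|\Sigma_n(\theta)+\Delta^\top H_b\Delta\big|\le\eta\rho^2.\tag{3.5}$$

The symbol $\omega_\nu(u,y)$ stands for nonrandom functions, which may change from line to line, such that $0\le\omega_\nu\le CM(u)$ and $\omega_\nu\to0$ almost everywhere for $F\otimes\mu$ as $\nu\to0$. The average $n^{-2}\sum_{i,l}M_i\,\omega_\nu(U_i,Y_l)$ converges as $n\to\infty$. By dominated convergence, its limit tends to zero with $\nu$.

For $\theta\in\Theta_\rho$, define the permutation $\pi$ by $R_{\pi(i)}=R_i(\theta)$. Passing from $\theta_0$ to $\theta$ moves every index, hence every order statistic, by at most $B\rho$. Therefore
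$$|U_{\pi(i)}-U_i|\le2B\rho.\tag{3.6}$$
Let $(Qx)_i=x_{\pi(i)}$ and $d_y=Q\phi_y-\phi_y$. The matrix $Q$ is orthogonal and $W(\theta)Q=QW$. Substituting $\phi_y=Q\phi_y-d_y$ gives
$$\begin{aligned}A(\theta)\phi_y&=QW\phi_y-W\phi_y-W(\theta)d_y,\\ \langle\phi_y,A(\theta)\phi_y\rangle&=-2\langle d_y,QW\phi_y\rangle+\langle d_y,W(\theta)d_y\rangle.\end{aligned}\tag{3.7}$$
With $F_n$ the empirical distribution function of $U$, put
$$J_y(v)=\sum_j\kappa\big(nF_n(v)-R_j\big)\phi_y(U_j),$$
so that $(W\phi_y)_i=J_y(U_i)$. By Lemma A.3, on $\mathcal A_n$,
$$d_{y,i}=q_0(U_i,y)\Delta^\top\tilde Z_i+O\big(\rho\,\omega_\nu(U_i,y)\big),$$
$$(QW\phi_y-W\phi_y)_i=q_b(U_i,y)\Delta^\top\tilde Z_i+O\big(\rho\,\omega_\nu(U_i,y)\big).$$

To bound $W(\theta)d_y$, approximate $q_0$ in $L^2(F\otimes\mu)$ by a finite sum $\sum_k1(y\in\mathcal E_k)p_k(u)$ with bounded $p_k$. Since $W(\theta)$ is a contraction, the effect of the approximation error is controlled by the law of large numbers. Each $p_k(U)\tilde Z$ has conditional mean zero given $U$. By Lemma A.1, $\|W(\theta)p_k(U)\tilde Z\|_n$ is then uniformly small on $\Theta_\nu$ when $\nu$ is small. It follows that
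$$\rho^{-2}\int\sup_{\Theta_\rho}\|W(\theta)d_y\|_n^2\,d\mu_n$$
is below any given positive number, with probability tending to one, once $\nu$ is small enough. This proves (3.4). As $\|d_y\|_n\le C\rho$, it also disposes of the last term in (3.7).

For the remaining term, observe that $\sum_i\{\Psi(U_{\pi(i)})-\Psi(U_i)\}=0$ for every function $\Psi$. Taking for $\Psi$ a primitive of $J_y\phi_y'$ yields the exact identity
$$\langle d_y,QW\phi_y\rangle=\frac1n\sum_i\int_{U_i}^{U_{\pi(i)}}\big\{J_y(U_{\pi(i)})-J_y(v)\big\}\phi_y'(v)\,dv.\tag{3.8}$$
Its right side is of second order in $\rho$, whether or not $J_y$ is close to $\phi_y$.

Indeed, write $u=U_i$ and $u'=U_{\pi(i)}$. By Lemma A.3(ii), the expression in braces is $q_b(u,y)(u'-v)+O(\rho\omega_\nu)$. By (3), the integral of $|\phi_y'|$ between $u$ and $u'$ is at most $C\rho L(u)$. Moreover,
$$\int_u^{u'}(u'-v)\phi_y'(v)\,dv=\int_u^{u'}\{\phi_y(v)-\phi_y(u)\}\,dv=\tfrac12q_0(u,y)(u'-u)^2+O(\rho^2\omega_\nu).$$
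Using Lemma A.3(i), $|q_0|\le L$ and $|q_b|\le CM$, we find that the $i$th term of (3.8) equals
$$\tfrac12\,q_0(U_i,y)\,q_b(U_i,y)\,(\Delta^\top\tilde Z_i)^2+O\big(\rho^2M_i\,\omega_\nu(U_i,y)\big).$$
Averaging over $i$ and integrating against $\mu_n$ proves (3.5).

**Step 3: rate of convergence**

Work on $\mathcal A_n$. By Lemma A.2(ii), replacing each $e_{Y_l}$ by $e^l$ changes $N_n$ by at most $C\rho/(nh)=o(\rho r_n)$ on $\Theta_\rho$.

Let $\|\cdot\|_{\rm exp}$ denote the Orlicz norm for the function $e^t-1$, computed given $\mathcal F_l$. Hoeffding's inequality and the Hanson–Wright inequality (Rudelson and Vershynin (2013)) give
$$\|\langle e^l,x\rangle\|_{\rm exp}\le Cn^{-1/2}\|x\|_n,\qquad\|\langle e^l,Ae^l\rangle\|_{\rm exp}\le Cn^{-1}\|A\|_F\tag{3.9}$$
for $\mathcal F_l$-measurable vectors $x$ and matrices $A$ with zero diagonal.

The ranks are determined by the signs of $\binom n2$ affine functions of $\theta$, so there are at most $n^C$ rankings. Apply Lemma A.4 to one representative of each, with increments bounded by (3.9) and Lemma A.2(ii). Averaging over $l$ gives
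$$E\Big[1_{\mathcal A_n}\sup_{\Theta_\rho}|N_n|\Big]\le C\rho\Big\{\frac{1+\rho/h}{\sqrt n}+\frac1{nh^{3/2}}\Big\}\le C\rho r_n+Cn^{-1/10}\rho^2.\tag{3.10}$$

Let $\lambda_*$ be the smallest eigenvalue of $H_0$. Take $\nu\le\rho_0$ from Step 2, applied with $b=0$ and $\eta=\lambda_*/8$. By Lemma A.3(iii), $H_b\to H_0$ as $b\to0$. Choose $h_*<\min\{\nu,h_1(\nu)\}$ so small that $H_b$ is positive definite for all $b\le h_*$. The bandwidths of the theorem are then eventually below both $\nu$ and $h_1(\nu)$.

Let $m\ge1$, and consider the $O(\log n)$ shells $\rho/2<|\Delta|\le\rho$ with $\rho=\nu2^{-k}\ge mr_n$. By (3.5), with probability tending to one, $\Sigma_n\le-\lambda_*\rho^2/8$ on all of them. A shell can then contain $\widehat\theta_n$ only if $\sup_{\Theta_\rho}|N_n|\ge\lambda_*\rho^2/8$. From (3.3), (3.10) and Markov's inequality,
$$P(|\widehat\theta_n-\theta_0|>mr_n)\le C/m+Cn^{-1/10}\log n+o(1).$$
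Hence $\widehat\theta_n-\theta_0=O_P(r_n)$.

**Step 4: asymptotic representation**

Now let $b$ be the limit of $h$, and let $\rho=mr_n$ with $m\ge1$ fixed. Since $n^2h^5\to\infty$, we have $\rho/h\to0$. Put $V_i=F(U_i)$ and
$$D_{ij}=\frac1{nh^2}K'\Big(\frac{V_i-V_j}h\Big)\big\{f(U_i)\tilde Z_i-f(U_j)\tilde Z_j\big\}.$$
On $\mathcal A_n$, (3.2) and Lemma A.2(i) give $|R_i(\theta)/n-V_i|\le C(\rho+\sqrt{\lambda_n})=o(h)$ on $\Theta_\rho$. The denominator of $\kappa$ is $nh(1+o(1))$. The mean value theorem, the uniform continuity of $K'$ and Lemma A.3(i) therefore give, for each fixed $\nu$,
$$|A_{ij}(\theta)-\Delta^\top D_{ij}|\le\frac{C\rho}{nh^2}\big\{o(1)+\bar\omega_\nu(U_i)+\bar\omega_\nu(U_j)\big\}\,1\{|R_i-R_j|\le2nh\}.$$
Letting $n\to\infty$ and then $\nu\to0$, we obtain
$$\sup_{\Theta_\rho}\|A(\theta)-\Delta^\top D\|_F=o_P(\rho h^{-3/2}).\tag{3.11}$$
Counting the nonzero entries in the same way shows that $\|D\|_F\le Ch^{-3/2}$.

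We apply Lemma A.4, given $\mathcal F_l$, to the two remainders
$$\big\langle e^l,A(\theta)\phi_{Y_l}-q_b(U,Y_l)\Delta^\top\tilde Z\big\rangle\quad\text{and}\quad\big\langle e^l,(A(\theta)-\Delta^\top D)e^l\big\rangle.$$
The index set contains one point for each ranking that occurs in each cube of a grid of mesh $n^{-3}$. Restricting to this set changes the suprema by $O(n^{-2})$. By (3.9) and Lemma A.2(ii), we may take $s=Cn^{-1/2}$ for the first remainder and $s=Cn^{-1}h^{-3/2}$ for the second. The numbers $\alpha$ of Lemma A.4 are bounded on $\mathcal A_n$, and their averages over $l$ tend to zero in probability by (3.4) and (3.11). The averaged suprema are thus $o_P(r_n^2)$.

Together with (3.5), this gives, uniformly on $\Theta_{mr_n}$,
$$T_n(\theta)-T_n(\theta_0)=-\Delta^\top H_b\Delta+2\Delta^\top G_n^0+o_P(r_n^2),\tag{3.12}$$
where
$$G_n^0=\frac1{n^2}\sum_{i\ne l}\tilde Z_i\,q_b(U_i,Y_l)\,e_{Y_l,i}+\frac1{2n^2}\sum_{i,j,l\ \rm distinct}D_{ij}\,e_{Y_l,i}\,e_{Y_l,j}.$$
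Subtract from each summand its $\mu$-integral in the argument $Y_l$. The difference has conditional mean zero in each of its observations. The two sums of differences therefore have second moments $O(n^{-2})$ and $O(n^{-1}E|D_{12}|^2)=O(n^{-3}h^{-3})$. Hence $G_n^0=G_n+o_P(r_n)$, where
$$G_n=\frac1n\sum_i\psi_b(X_i,Y_i)+\frac1n\sum_{i<j}D_{ij}\int e_{y,i}\,e_{y,j}\,\mu(dy).\tag{3.13}$$
The two terms of $G_n$ are centred and uncorrelated, with second moments $O(n^{-1})$ and $O(n^{-2}h^{-3})$.

Both $\widehat\Delta=\widehat\theta_n-\theta_0$ and $\tilde\Delta=H_b^{-1}G_n$ are $O_P(r_n)$. Comparing (3.12) at these two points gives $(\widehat\Delta-\tilde\Delta)^\top H_b(\widehat\Delta-\tilde\Delta)\le o_P(r_n^2)$, that is,
$$\widehat\theta_n-\theta_0=H_b^{-1}G_n+o_P(r_n).\tag{3.14}$$

**Step 5: asymptotic normality**

If $nh^3\to\infty$, then $r_n\sim n^{-1/2}$ and the second term of (3.13) is negligible. This proves (i).

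Suppose now that $nh^3\to c<\infty$, so that $b=0$. Given $U_1$ and $U_2$, the variables $Z_1,Z_2,Y_1,Y_2$ are independent. The covariance matrix of the second term of (3.13) is therefore
$$\frac{n-1}{n^3h^4}\,E\Big[K'\Big(\frac{V_1-V_2}h\Big)^2\Gamma(U_1,U_2)\,f(U_1)^2\tilde Z_1\tilde Z_1^\top\Big]=\frac{\Xi+o(1)}{n^2h^3},$$
because $V_2$ is uniform, $F^{-1}$ is continuous on $(0,1)$, and $\Gamma$ is bounded and continuous. Thus $\operatorname{Var}(nh^{3/2}G_n)\to c\,\Omega_0+\Xi$.

We conclude by the martingale method of Hall (1984). Fix a vector $t$, let $O_i=(X_i,Y_i)$, and write
$$nh^{3/2}t^\top G_n=\sum_j\Big\{\ell(O_j)+\sum_{i<j}k(O_i,O_j)\Big\}.$$
Here $\ell=h^{3/2}t^\top\psi_0$, and $k$ is symmetric and degenerate, with $|k(O_i,O_j)|\le Cn^{-1}h^{-1/2}1\{|V_i-V_j|\le h\}$. The terms in braces are martingale differences. They satisfy Lindeberg's condition, because $\psi_0\in L^2$, $h^3=O(1/n)$ and
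$$\sum_jE\Big\{\sum_{i<j}k(O_i,O_j)\Big\}^4\le C(n^{-2}h^{-1}+n^{-1})\to0.$$
Their conditional variances add up to
$$nE\ell^2+2\sum_i(n-i)k_1(O_i)+\sum_{i,i'}\{n-\max(i,i')\}\,k_2(O_i,O_{i'}),$$
where $k_1(o)=E[k(o,O)\ell(O)]$ and $k_2(o,o')=E[k(o,O)k(o',O)]$. The Cauchy–Schwarz inequality gives $Ek_1^2\le Chn^{-3}$. The kernel $k_2$ is degenerate and bounded by $Cn^{-2}1\{|V_i-V_{i'}|\le2h\}$. So this sum has variance $O(h+1/n)\to0$. The martingale central limit theorem (Hall and Heyde (1980), Corollary 3.1) and (3.14) give (ii). $\square$

## 4 Sufficient conditions for assumptions (3)–(5)

In model (1.1), the assumptions follow from simple growth conditions.

**Proposition 4.1.** *Let (1.1) hold, with $\varepsilon$ independent of $X$ and having a bounded density. Assume (2), and let $\theta_0$ be interior to the compact set $\Theta$. Suppose that, for some $k,m\ge0$ and $c,C>0$:*

*(a) $g$ is locally Lipschitz, is neither constant nor periodic, and $|g'(u)|\le C(1+|u|)^k$ almost everywhere;*

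*(b) the conditional density of $X^{(1)}$ given $Z=z$ lies between $p^*(\cdot|z)/C$ and $Cp^*(\cdot|z)$, where $p^*$ is bounded and positive, and $|\partial_x\log p^*(x|z)|\le C(1+|x|)^m$;*

*(c) $E\big[(1+|X^{(1)}|)^{2k}\exp(c|X^{(1)}|^m)\big]<\infty$.*

*Then assumptions (3), (4) and (5) hold.*

*Proof.* We have $\gamma_y(u)=P(\varepsilon\ge y-g(u))$, so (3) holds with $L(u)=C(1+|u|)^k$.

Let $f^*(u)=E[p^*(u-\theta_0^\top Z|Z)]$. If $|v-u|\le a$ and $|\Delta|\le a$, then $v-\theta^\top Z$ and $u-\theta_0^\top Z$ differ by at most $Ca$. By (b),
$$C^{-1}e^{-Ca(1+|u|)^m}f^*(u)\le f_\theta(v)\le C\min\big\{1,\,e^{Ca(1+|u|)^m}f^*(u)\big\},$$
with $C$ independent of $a\le1$. Take these bounds as $\underline f$ and $\bar f$. Since $U-X^{(1)}$ is bounded, (c) gives $E[M(U)^2]<\infty$ for small $a$.

Finally, suppose that $Y$ is independent of $X$ given $U(\theta)$, with $\Delta\ne0$. Then there are functions $\tilde\gamma_y$ such that, for $P_Z$-almost every $z$, $\gamma_y(v-\Delta^\top z)=\tilde\gamma_y(v)$ for almost every $v$ and all rational $y$. By (2), two such points satisfy $t=\Delta^\top(z_1-z_2)\ne0$. By continuity, all these $\gamma_y$ have period $t$. So $g(u+t)+\varepsilon$ and $g(u)+\varepsilon$ have the same law for every $u$. Hence $g$ has period $t$, contrary to (a). $\square$

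The case $m=1$ covers normal conditional densities. The case $m=0$ covers logistic densities, and Student densities with $2k$ finite moments. Any of these may be multiplied by an arbitrary measurable factor bounded away from zero and infinity. The errors may be Cauchy, and the link may be any nonconstant polynomial when enough moments exist. In particular, the quadratic design discussed in Section 2 is covered.

If $Z$ is unbounded, fix a ball on which its law is not concentrated on a hyperplane, and keep the $N$ observations whose $Z_i$ lies in that ball. Given $N$, they are an i.i.d. sample from the same model with bounded $Z$. If (a)–(c) hold for this conditional law, Theorem 3.1 applies with $N$ in place of $n$. This covers every nondegenerate normal design, and it requires no moment of $Z$.

## 5 The asymptotic covariance matrix

Consider the setting of Proposition 4.1, and let $f_\varepsilon$ and $f_Y$ be the densities of $\varepsilon$ and $Y$. Then $q_0(u,y)=g'(u)f_\varepsilon(y-g(u))$ almost everywhere. The substitution $y=g(U)+s$ gives
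$$H_0=E\big[g'(U)^2\,v_1(g(U))\operatorname{Var}(Z|U)\big],\qquad\Omega_0=E\big[g'(U)^2\,v_2(g(U))\operatorname{Var}(Z|U)\big],$$
where
$$v_1(w)=\int f_\varepsilon(s)^2f_Y(w+s)\,ds,\qquad v_2(w)=\operatorname{Var}\Big(\int_{-\infty}^\varepsilon f_\varepsilon(s)f_Y(w+s)\,ds\Big).$$
Both functions are bounded, whatever the tails of $\varepsilon$. The covariates are centred given $U$, whereas Section 5 of Geenens and Simar (2005) centres them given $g(U)$. The two centrings agree when $g$ is injective.

For $h\to0$ with $nh^3\to\infty$, the covariance $H_0^{-1}\Omega_0H_0^{-1}$ depends on neither the kernel nor the speed of $h$. By Lemma A.3(iii), the fixed-bandwidth covariance $H_b^{-1}\Omega_bH_b^{-1}$ tends to the same matrix as $b\to0$. A small fixed bandwidth therefore perturbs the covariance slightly and leaves the centring unchanged.

## 6 Conclusion

Under assumptions (1)–(6), maximizing a local rank correlation gives a root-$n$ consistent and asymptotically normal estimator of the index, without monotonicity of the link. The bandwidth may vanish arbitrarily slowly, or remain at a small positive value, because smoothing over ranks creates no first-order bias. At the other end, the root-$n$ limit of Theorem 3.1(i) requires $nh^3\to\infty$.

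The result has limits. It concerns the criterion (2.1), and says nothing about the estimator of Geenens and Simar itself, whose assumptions are not nested with ours. We do not claim semiparametric efficiency. Bandwidths of order $n^{-2/5}$ or smaller are not treated. The constant $h_*$ depends on the unknown distribution, although a choice such as $h=1/\log n$ is valid under every distribution satisfying the assumptions.

## APPENDIX

We keep the notation, and the ranges of $h$ and $\rho$, of the proof of Theorem 3.1.

**Lemma A.1.** *(i) For $\zeta\in L^2(P_X)$, the map $\theta\mapsto\|E[\zeta|U(\theta)]\|_2$ is continuous.*

*(ii) Let $\zeta$ be a fixed element of $L^2(P_X)$, or one of the $I_y$. Uniformly in $\theta\in\Theta$, $h$ and $y$,*
$$\max\big\{\langle\zeta,W(\theta)\zeta\rangle,\ \|W(\theta)\zeta\|_n^2\big\}\le\|E[\zeta|U(\theta)]\|_2^2+o_P(1).$$

*Proof.* Conditional expectation and $W(\theta)$ are contractions. By approximation and the law of large numbers, we may therefore suppose that $\zeta$ takes finitely many values.

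(i) Let $p_X$ be the density of $X$ with respect to $dx\otimes P_Z$. The squared norm is the supremum, over functions $\varphi$ bounded by $\|\zeta\|_\infty$, of
$$\iint\big\{2\varphi(t)\,(\zeta p_X)(t-\theta^\top z,z)-\varphi(t)^2\,p_X(t-\theta^\top z,z)\big\}\,dt\,P_Z(dz).$$
These functions of $\theta$ are equicontinuous, by the continuity of translations in $L^1$.

(ii) Cut the ranks at $\theta$ into consecutive blocks of size between $\sqrt n$ and $3\sqrt n$. Let $\Pi$ be the orthogonal projection that averages within blocks. By (3.1), the entries of $W(\theta)-W(\theta)\Pi$ are $O(\sqrt n/(nh)^2)$, and each row and column has $O(nh)$ nonzero entries. Its operator norm is thus $O(n^{-1/10})$. Both quantities on the left are therefore at most $\|\Pi\zeta\|_n^2+o(1)$.

The largest index values of the blocks, except the last block, cut $\mathbf R$ into intervals. Let $\mathcal E_k$ be the set on which $U(\theta)$ belongs to the $k$th interval. By (3.2), a tie involves $O(\log n)$ observations. So $\mathcal E_k$ coincides on the sample with block $k$ up to $O(\log n)$ observations, and $P(\mathcal E_k)$ is of exact order $n^{-1/2}$.

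Intersections of slabs with level sets of $\zeta$ form a VC class, also when $\zeta=I_y$ and $y$ varies. By (3.2), their empirical and true probabilities differ within $\mathcal E_k$ by $o(P(\mathcal E_k))$, uniformly. Hence
$$\|\Pi\zeta\|_n^2=\sum_kP(\mathcal E_k)\,E[\zeta|\mathcal E_k]^2+o_P(1),$$
and Jensen's inequality completes the proof. $\square$

**Lemma A.2.** *Let $\theta,\theta'\in\Theta_\rho$, $\delta=|\theta-\theta'|+\delta_n$ and $\tilde A=W(\theta)-W(\theta')$. On $\mathcal A_n$:*

*(i) $|R_i(\theta)-R_i(\theta')|\le Cn\delta(\bar f_i+h)$;*

*(ii) $\|\tilde A\|_F\le C\delta h^{-3/2}$, $\ \max_i\sum_j|\tilde A_{ij}|\le C\delta/h$, and $\ \|\tilde A\phi_y\|_n\le C\delta(1+\rho/h)$;*

*(iii) $|(W\phi_y-\phi_y)_i|\le\min\{1,ChL_i/\underline f_i\}$.*

*Proof.* (i) Observations $i$ and $j$ can change order only if $|U_j(\theta)-U_i(\theta)|\le2B|\theta-\theta'|$. This interval of values of $U_j(\theta)$ lies within $a$ of $U_i$. By (4) and (3.2), it contains at most $Cn(|\theta-\theta'|\bar f_i+\lambda_n)$ observations, and $\lambda_n=h\delta_n$.

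For the other parts, consider an open interval of length $s\le\infty$, with one endpoint within $a/2$ of $u$, that contains at most $nh$ of the $U_j(\theta)$. Its probability is at most $Ch$ by (3.2), and at least $\underline f(u)\min(a/2,s)$ by (4). Thus
$$\min(1,s)\le C\min\{1,h/\underline f(u)\};\qquad\text{in particular, }\underline f(u)\le Ch\text{ if }s=\infty.\tag{A.1}$$
Assumption (3) also gives $|\phi_y(v)-\phi_y(u)|\le L(u)\min(1,|v-u|)$. Consequently, $w_{ij}(\theta)\ne0$ implies
$$|\phi_{y,j}-\phi_{y,i}|\le CL_i\big\{\min(1,h/\underline f_i)+|\Delta|\big\}.\tag{A.2}$$
Row $i$ of $W(\theta)$ sums to one unless $R_i(\theta)$ is within $nh$ of an extreme rank, in which case $\underline f_i\le Ch$. At $\theta=\theta_0$, these facts give (iii).

(ii) Let $\chi_{ij}$ indicate that $w_{ij}(\theta)+w_{ij}(\theta')\ne0$. This symmetric matrix has row sums $O(nh)$. By (3.1) and (i),
$$|\tilde A_{ij}|\le\frac{C\delta}{nh^2}\big\{(\bar f_i+h)+(\bar f_j+h)\big\}\chi_{ij},$$
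which gives the first two bounds. Next, note that
$$(\bar f_i+h)\big\{\min(1,h/\underline f_i)+\rho\big\}\le Ch(1+\rho/h)\,\bar f_i/\underline f_i.$$
Use (A.2) for the term in $\bar f_i+h$, and (A.2) with $i$ and $j$ exchanged for the term in $\bar f_j+h$. This gives
$$|\tilde A_{ij}|\,|\phi_{y,j}-\phi_{y,i}|\le\frac{C\delta(1+\rho/h)}{nh}(M_i+M_j)\chi_{ij}.$$
The row sum $\sum_j\tilde A_{ij}$ vanishes unless $\underline f_i\le Ch$. In that case its absolute value is at most $C|R_i(\theta)-R_i(\theta')|/(nh)\le C\delta M_i$. Schur's bound now yields $\|\tilde A\phi_y\|_n\le C\delta(1+\rho/h)\|M\|_n$. $\square$

**Lemma A.3.** *Fix $b\in[0,1]$. There are functions $\omega_\nu$ as in Step 2, and uniformly bounded nonrandom functions $\bar\omega_\nu(u)$ tending to zero almost everywhere as $\nu\to0$, such that (i) and (ii) hold on $\mathcal A_n$ for all $\nu$-admissible $(n,h,\rho)$.*

*(i) For $\theta\in\Theta_\rho$,*
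$$\Big|\frac{R_i(\theta)-R_i}n-f(U_i)\Delta^\top\tilde Z_i\Big|+\big|U_{\pi(i)}-U_i-\Delta^\top\tilde Z_i\big|\le\rho\,\bar\omega_\nu(U_i).$$

*(ii) For $|v-u|\le2B\rho$,*
$$|\phi_y(v)-\phi_y(u)-q_0(u,y)(v-u)|+|J_y(v)-J_y(u)-q_b(u,y)(v-u)|\le\rho\,\omega_\nu(u,y).$$

*(iii) Moreover, $q_b\to q_0$ in $L^2(F\otimes\mu)$ as $b\to0$.*

*Proof.* In each of (i) and (ii), we give a dominating bound and show that the left side is $o(\rho)$ as $\nu\to0$ at almost every point. All $o$-terms below have nonrandom bounds, which depend on $(u,y)$ but hold for every sample in $\mathcal A_n$.

Since $f$ is bounded, (3.2) gives, at every point with $F'(u)=f(u)$,
$$F_n(v)-F_n(u)=f(u)(v-u)+o(|v-u|+n^{-1/2})\qquad(v\to u,\ n\to\infty).\tag{A.3}$$

(i) The left side is at most $C\rho$, by Lemma A.2(i) and (3.6). Let $(u,z)=(U_i,Z_i)$, and let $p_U(\cdot|Z)$ be the conditional density of $U$. The half-spaces $\{U(\theta)\le u+\Delta^\top z\}$ and $\{U\le u\}$ differ by a set of probability $O(\rho)$. By (3.2), which also bounds the ties,
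$$\frac{R_i(\theta)-R_i}n=E\int_0^{\Delta^\top(z-Z)}p_U(u+s|Z)\,ds+O(\sqrt{\rho\lambda_n}),$$
where the expectation is over $Z$ only. The error is $o(\rho)$, because $\rho\ge n^{-1/2}$. The main term differs from $f(u)\Delta^\top(z-E[Z|U=u])$ by at most
$$\int_{|s|\le2B\rho}E\big|p_U(u+s|Z)-p_U(u|Z)\big|\,ds.$$
This is $o(\rho)$ for almost every $u$, by Lebesgue's differentiation theorem for the integrable map $u\mapsto p_U(u|\cdot)\in L^1(P_Z)$. For the second term of (i), use $nF_n(U_{\pi(i)})=R_i(\theta)$, apply (A.3) with $v=U_{\pi(i)}$, and divide by $f(u)>0$.

(ii) The term in $\phi_y$ is at most $C\rho L(u)$, and it is $o(\rho)$ wherever $\phi_y$ is differentiable.

For the other term, let $r=nF_n(u)$, $r'=nF_n(v)$ and $k_j=\kappa(r'-R_j)-\kappa(r-R_j)$. Then $J_y(v)-J_y(u)=\sum_jk_j\phi_y(U_j)$. By (3.2), $|r'-r|\le Cn\rho(\bar f(u)+h)$, so
$$\sum_j|k_j|\le C\min\big\{1,\ \rho(\bar f(u)+h)/h\big\}.$$
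By (A.1), $k_j\ne0$ implies
$$\min(1,|U_j-u|)\le C\big\{\min(1,h/\underline f(u))+\rho\big\},$$
and $\sum_jk_j=0$ unless $\underline f(u)\le Ch$. Therefore
$$|J_y(v)-J_y(u)|\le\sum_j|k_j|\,|\phi_y(U_j)-\phi_y(u)|+\Big|\sum_jk_j\Big|\le C\rho M(u).$$
Since $|q_0|\le L$ and $q_b$ is bounded for $b>0$, this is the required domination.

Suppose that $b=0$, and fix $(u,y)$ such that $F'(u)=f(u)$ and $\phi_y$ is differentiable at $u$. For small $\nu$, neither kernel window reaches the extreme ranks. As $\kappa$ is even, we then have $\sum_jk_j=0$ and $\sum_jk_jR_j=r'-r$. When $k_j\ne0$, $|U_j-u|=O(h+\rho)$, and (A.3) gives
$$\phi_y(U_j)=\phi_y(u)+\frac{q_0(u,y)}{f(u)}\,\frac{R_j-r}n+o(h+\rho).$$
Summing against $k_j$ and using (A.3) again,
$$J_y(v)-J_y(u)=\frac{q_0(u,y)}{f(u)}\,\frac{r'-r}n+o\big((h+\rho)\min(1,\rho/h)\big)=q_0(u,y)(v-u)+o(\rho).$$

Suppose that $b>0$. Then $J_y=\tilde J_y\circ F_n$, where $\tilde J_y(t)=\sum_j\kappa(nt-R_j)\phi_y(U_j)$ and $\kappa$ is extended to $\mathbf R$ by its defining formula. We have $\max_j|R_j/n-F(U_j)|\le C\sqrt{\lambda_n}$, and $\phi_y\circ F^{-1}$ is bounded and continuous on $(0,1)$. By convergence of Riemann sums,
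$$\tilde J_y'(t)\to b^{-2}\int_0^1K'\Big(\frac{t-s}b\Big)\phi_y(F^{-1}(s))\,ds$$
uniformly in $t$. The limit is continuous, and it equals $q_b(u,y)/f(u)$ at $t=F(u)$. The mean value theorem and (A.3) give the result.

(iii) Let $\omega_\nu$ be the function obtained in (ii) for the limit $0$, and let $0<b\le\nu$. Take $h=b$, $\rho=n^{-1/2}$, $v=u+\rho$ and any sample in $\mathcal A_n$. Apply (ii) once with the limit $0$ and once with the limit $b$, and let $n\to\infty$. This gives $|q_b-q_0|\le\omega_\nu$ almost everywhere, and dominated convergence concludes. $\square$

**Lemma A.4.** *Let $\mathcal T\subset\Theta_\rho$ have at most $n^C$ points, and let $0\le\alpha\le C$. Suppose that a process $N$ on $\mathcal T$ satisfies*
$$\|N(\theta)\|_{\rm exp}\le s\rho\alpha,\qquad\|N(\theta)-N(\theta')\|_{\rm exp}\le s(|\theta-\theta'|+\delta_n).$$
*Then $E\max_{\mathcal T}|N|\le Cs(\rho\sqrt\alpha+\delta_n\log n)$.*

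*Proof.* The largest absolute value of $m$ variables of norm at most $t$ has expectation at most $Ct\log(1+m)$ (van der Vaart and Wellner (1996), Lemma 2.2.2). This settles the case $\alpha\rho\le\delta_n$.

Otherwise, chain through nets of $\mathcal T$ of radii $\alpha\rho2^{-k}$, $k\ge0$, stopping at the first radius below $\delta_n$. The $k$th net has at most $(C2^k/\alpha)^{p-1}$ points. The first net and the links between nets contribute at most
$$Cs\alpha\rho\sum_{k\ge0}2^{-k}\log(C2^k/\alpha)\le Cs\rho\sqrt\alpha.$$
The links from the last net to $\mathcal T$ contribute at most $Cs\delta_n\log n$. $\square$
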